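\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title[A short proof of a linear rate for conjugate gradients]{A short proof of a linear rate for nonlinear conjugate gradient methods on strongly convex problems, with bounded coefficients and steps bounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the linear convergence theorem of Riahi and Al Qattan for unrestarted nonlinear conjugate gradient methods. The objective is smooth and strongly convex, the steps satisfy the strong Wolfe conditions, the coefficients $\beta_k$ are bounded, and the step-lengths are bounded away from zero, as their rate presupposes. One chain of inequalities shows that a weighted sum of two consecutive objective errors contracts, whatever the formula for $\beta_k$. The resulting factor improves on theirs, whose printed form needs a correction. We also settle the role of the lower bound on the step-lengths in this setting. The Polak--Ribi\`ere and Hestenes--Stiefel methods converge linearly without it, whereas the Fletcher--Reeves and Dai--Yuan methods may not, even with exact line searches in the plane.
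\end{abstract}
\keywords{Nonlinear conjugate gradient methods, strong Wolfe conditions, linear convergence, parameter estimation}
\maketitle

\section{Introduction}

Fitting a differential equation to data usually leads to the minimization of a least-squares misfit. Its gradient costs one forward and one adjoint solve, while its Hessian is much more expensive. The nonlinear conjugate gradient (NCG) methods of Fletcher and Reeves (FR) \cite{FR}, Polak and Ribi\`ere (PR) \cite{PR}, Hestenes and Stiefel (HS) \cite{HS}, and Dai and Yuan (DY) \cite{DY} are therefore natural solvers.

Rates for these methods are classically obtained one formula at a time, by bounding the angle between the search direction and the gradient. This is the approach of \cite{PR} and of the worst-case analysis of Das Gupta, Freund, Sun and Taylor \cite{DFST}, both for exact line searches. For strong Wolfe searches, Riahi and Al Qattan \cite[Theorem~5]{RA} state a single linear rate for all four methods, on strongly convex objectives and with bounded coefficients. Their proof combines Al-Baali's descent estimate \cite{AB}, a decay lemma for the slopes, bounds on the directions and steps, and two comparisons of the objective error with an infinite series. We know of no other proof of their theorem.

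The proof given here uses none of these ingredients. It rests on two known one-line inequalities, both derived below. The first is Polyak's gradient inequality \cite{Polyak}. The second bounds the squared gradient by two consecutive slopes; Dai, Han, Liu, Sun, Yin and Yuan \cite{Dai} used it to prove global convergence without a sufficient descent condition. Our observation is that the same combination of two consecutive objective errors contracts at every iteration.

Section~\ref{sec:settings} fixes the assumptions and the statement to be proved. The new proof is in Section~\ref{sec:main}, and Section~\ref{sec:compare} compares its constant with that of \cite{RA}. Sections~\ref{sec:prhs} and~\ref{sec:example} are not needed for that proof. They determine what remains true when the step-lengths may tend to zero. All norms are Euclidean, and a sequence converges \emph{linearly} if its error is at most $C\theta^k$ for some $\theta<1$.

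\section{General settings}\label{sec:settings}

Let $J:\mathbb R^m\to\mathbb R$ be the objective, for instance a regularized misfit. Write $g_k=\nabla J(u_k)$ and $y_k=g_{k+1}-g_k$. An NCG method generates
\begin{equation}\label{ncg}
u_{k+1}=u_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}\qquad(k\ge1),
\end{equation}
where $\alpha_k>0$, $d_0=0$ and $\beta_1=0$. For $k\geq2$ the classical coefficients are
\[
\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad
\beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad
\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad
\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.
\]
Put $s_k=-g_k^Td_k$. As in \cite{RA}, we consider an infinite run with $g_k\neq0$, and we assume that every step satisfies the strong Wolfe conditions
\begin{align}
J(u_k)-J(u_{k+1})&\ge\rho\,\alpha_ks_k,\label{W1}\\
|g_{k+1}^Td_k|&\le\sigma s_k,\label{W2}
\end{align}
with $0<\rho\le\sigma\le\frac12$. We set $\amin=\inf_k\alpha_k$ and $\amax=\sup_k\alpha_k$.

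The assumption on the objective is that it is of class $C^2$ and that
\begin{equation}\label{H}
\lambda I\preceq\nabla^2J\preceq\Lambda I,\qquad 0<\lambda\le\Lambda,
\end{equation}
on a convex set containing the iterates and a stationary point $u^\star$. Such a point exists whenever \eqref{H} holds on all of $\mathbb R^m$. The errors $e_k=J(u_k)-J(u^\star)$ then satisfy
\begin{equation}\label{chain}
\lambda^2\|u_k-u^\star\|^2\le2\lambda e_k\le\|g_k\|^2\le\Lambda^2\|u_k-u^\star\|^2.
\end{equation}
The outer inequalities follow by expanding $J$ and $\nabla J$ at $u^\star$. The middle one is Polyak's, and follows by expanding $J$ at $u_k$:
\[
e_k\le g_k^T(u_k-u^\star)-\tfrac\lambda2\|u_k-u^\star\|^2\le\|g_k\|^2/(2\lambda).
\]

Theorem~5 of \cite{RA} concerns the four methods in this setting, when $0<\beta_k\le\beta$ for $k\ge2$ and $\beta\sigma\le1$. It asserts linear convergence, with a rate printed as
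\begin{equation}\label{kappa}
r=(1-\kappa)\frac{1-\sigma}{1-2\sigma},\qquad
\kappa=\frac{1-\beta\sigma}{2-\beta\sigma}\cdot
\frac{\amin\lambda(1-\sigma)}{\amax\Lambda(1+\sigma)}\,\rho .
\end{equation}
Two points about this statement need attention.

First, the inequality $r<1$ printed there is never true. Since $\kappa\le\sigma/2$, we have $(1-\kappa)(1-\sigma)>1-2\sigma$. Thus $r>1$ for $\sigma<\frac12$, and $r$ is undefined for $\sigma=\frac12$. In the argument of \cite{RA}, the factor per iteration is $1-\kappa$, and the fraction $(1-\sigma)/(1-2\sigma)$ is paid only once. With the square missing from \cite[(32)]{RA} restored, the conclusion of that argument reads
\begin{equation}\label{target}
\|g_k\|^2\le\frac{1-\sigma}{1-2\sigma}(1-\kappa)^{k-1}R_1,
\qquad R_k=\sum_{\ell\ge k}s_\ell<\infty .
\end{equation}
We prove linear convergence with the factor $1-\kappa$, including \eqref{target}.

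Second, this factor is below one only if $\rho>0$ and $\amin>0$, so both conditions are implicit in the statement. Theorem~\ref{thm:example} shows that $\amin>0$ does not follow from the other hypotheses, and that linear convergence can fail without it.

\section{Convergence analysis}

\subsection{Rate of convergence for methods with bounded coefficients}\label{sec:main}

The following result needs no formula or sign for $\beta_k$, and no restriction on $\beta\sigma$ or $\amax$.

\begin{theorem}\label{thm:main}
Assume \eqref{ncg}--\eqref{H}, $|\beta_k|\le\beta$ for all $k$, and $\amin>0$. Then
\[
e_k\le q^{k-1}e_1\quad(k\ge1),\qquad\text{where}\quad
q=\frac1{1+x}<1,\quad x=\frac{2\lambda\rho\amin}{1+\beta\sigma}.
\]
\end{theorem}

\begin{proof}
Set $s_0=0$ and $e_0=e_1$. Condition \eqref{W2} forces $s_k\ge0$, so \eqref{W1} gives
\begin{equation}\label{decrease}
e_k-e_{k+1}\ge\rho\amin s_k\ge0\qquad(k\ge0).
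\end{equation}
Multiplying the recurrence for $d_k$ by $g_k^T$ and using \eqref{W2}, we get
\begin{equation}\label{two}
\|g_k\|^2=s_k+\beta_kg_k^Td_{k-1}\le s_k+|\beta_k|\sigma s_{k-1}\qquad(k\ge1).
\end{equation}
Let $V_k=e_k+\beta\sigma e_{k-1}$. Since $(e_k)$ is nonincreasing, $V_{k+1}\le(1+\beta\sigma)e_k\le V_k$. Hence, by \eqref{decrease}, \eqref{two} and \eqref{chain},
\[
V_k-V_{k+1}\ \ge\ \rho\amin(s_k+\beta\sigma s_{k-1})\ \ge\ \rho\amin\|g_k\|^2\ \ge\ 2\lambda\rho\amin e_k\ \ge\ xV_{k+1}.
\]
Thus $V_{k+1}\le qV_k$, and $(1+\beta\sigma)e_k\le V_k\le q^{k-1}V_1=q^{k-1}(1+\beta\sigma)e_1$.
\end{proof}

Assumption \eqref{H} entered only through $0\le2\lambda e_k\le\|g_k\|^2$. The theorem therefore also holds for nonconvex differentiable objectives that satisfy this inequality along the run.

\subsection{Comparison with the rate of Riahi and Al Qattan}\label{sec:compare}

It remains to compare constants. From \eqref{W2} and \eqref{H} we have
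\begin{equation}\label{secant}
(1-\sigma)s_k\le y_k^Td_k\le(1+\sigma)s_k,\qquad
y_k^Td_k\ge\lambda\alpha_k\|d_k\|^2,\qquad
\|y_k\|\le\Lambda\alpha_k\|d_k\|.
\end{equation}
In particular, $s_k>0$ whenever $d_k\ne0$, which is the descent property.

\begin{corollary}[Theorem 5 of \cite{RA}, read as in Section~\ref{sec:settings}]
Under the hypotheses of Theorem~\ref{thm:main}, let $\beta\sigma\le1$. Then $\sqrt q\le1-\kappa$, and
\begin{equation}\label{iterates}
\frac{\|g_k\|}{\Lambda}\le\|u_k-u^\star\|\le\frac{\|g_1\|}{\lambda}\,q^{(k-1)/2}\le\frac{\|g_1\|}{\lambda}(1-\kappa)^{k-1}.
\end{equation}
Moreover, $R_k\le q^{k-1}R_1<\infty$, and \eqref{target} holds when $\sigma<\frac12$.
\end{corollary}

\begin{proof}
Write $b=\beta\sigma$. Since $d_1=-g_1$, \eqref{secant} gives $\Lambda\amax\ge\Lambda\alpha_1\ge1-\sigma$. Using also $3b^2-2b+1>0$, we obtain
\[
\kappa\le\frac{1-b}{2-b}\lambda\rho\amin=\frac{1-b^2}{2(2-b)}\,x\le\frac x3 .
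\]
Directly from \eqref{kappa}, $\kappa\le\sigma(1-\sigma)/2\le\frac18$. So $(1+x)(1-\kappa)^2\ge(1+3\kappa)(1-2\kappa)\ge1$, that is, $\sqrt q\le1-\kappa$. Now \eqref{iterates} follows from Theorem~\ref{thm:main} and \eqref{chain}.

Summing \eqref{decrease} gives $\rho\amin R_k\le e_k$. The sequence $\rho\amin R_k$ thus has the only two properties of $e_k$ used in Theorem~\ref{thm:main}, namely \eqref{decrease} and $0\le2\lambda e_k\le\|g_k\|^2$. Hence $R_k\le q^{k-1}R_1$. For $k\ge2$, \eqref{two} yields $\|g_k\|^2\le R_{k-1}\le(1-\kappa)^{k-2}R_1$, which implies \eqref{target} because $r>1$. For $k=1$, use $\|g_1\|^2=s_1\le R_1$.
\end{proof}

Convergence therefore stays linear at both endpoints allowed in \cite{RA}: at $\sigma=\frac12$, where \eqref{target} is void, and at $\beta\sigma=1$, where $\kappa=0$.

The argument also removes a gap. The proof of \cite[Lemma~1]{RA} relies on $s_{k+1}\le\sigma\beta_{k+1}s_k$, whereas FR with exact line searches has $s_{k+1}=\beta_{k+1}s_k>0$.

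\subsection{Rate of convergence for PR and HS with unrestricted step-lengths}\label{sec:prhs}

For these two methods, linear convergence survives without any assumed bound on $\alpha_k$ or $\beta_k$. We combine \eqref{two} with the direction estimate of \cite{PR}, and with the observation of Powell \cite{Powell} and of Gilbert and Nocedal \cite{GN} that a short step makes $\beta_k^{PR}$ small.

\begin{theorem}\label{thm:prhs}
Every run of PR or HS that satisfies \eqref{ncg}--\eqref{H} converges linearly, with a factor depending only on $\rho$ and $Q=\Lambda/\lambda$.
\end{theorem}

\begin{proof}
Let $\eta_k=\|y_k\|/\|g_k\|$. By \eqref{W1}, \eqref{secant} and \eqref{chain},
\begin{equation}\label{progress}
e_k-e_{k+1}\ge\frac{\rho\lambda}{2}\alpha_k^2\|d_k\|^2\ge\frac{\rho\lambda}{2\Lambda^2}\|y_k\|^2\ge\frac{\rho\eta_k^2}{Q^2}\,e_k .
\end{equation}
Since $e_k>0$ and $e_{k+1}\geq0$, this gives $\eta_k\le K:=Q/\sqrt\rho$.

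Put $w_k=1+|\beta_k|\,\|d_{k-1}\|/\|g_k\|$, so that $w_1=1$ and $\|d_k\|\le w_k\|g_k\|$. By \eqref{secant}, $s_j\le2\|y_j\|\,\|d_j\|$. Inserting this in \eqref{two} yields
\[
\|g_k\|\le w_k\bigl(2\|y_k\|+\|y_{k-1}\|\bigr)\qquad(k\ge2).
\]
Let $\eta=1/(10Q)$, and call $k$ \emph{slow} if $k\ge2$ and $\eta_{k-1},\eta_k\le\eta$. A slow index has $\|g_{k-1}\|\le2\|g_k\|$, so the last display gives $1\le4\eta w_k$. Let $N$ be the number of indices in $\{1,\dots,n\}$ that are not slow.

For HS, \eqref{secant} gives $w_k\le1+Q<1/(4\eta)$. No index is slow, and $N=n$.

For PR, the formula gives $w_{k+1}\le1+\eta_kw_k$. Hence $w_{k+1}\le(1+K)w_k$ for all $k$, and $w_{k+1}\le5\eta w_k\le w_k/2$ for slow $k$. It follows that $1\le w_{n+1}\le(1+K)^N2^{N-n}$.

In both cases $N\ge cn$, where $c=1/\log_2(2+2K)$. At least $(N-1)/2$ indices $j\le n$ have $\eta_j>\eta$, so \eqref{progress} gives
\[
e_{n+1}\le\Bigl(1-\frac{\rho}{100Q^4}\Bigr)^{(cn-1)/2}e_1 .
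\]
By \eqref{chain}, the gradients and the iterates converge linearly as well.
\end{proof}

\section{Analytical illustration}\label{sec:example}

\subsection{A sublinear run of FR and DY}

Powell \cite{Powell} observed that, on the function $\frac12\|u\|^2$ in the plane, FR preserves a poor angle between $d_k$ and $-g_k$. We perturb this function so that the angle grows from $0$ to $\pi/2$. To do so we prescribe the gradients, displace each iterate orthogonally to its gradient, and interpolate with disjoint bumps. Liu, Li and Wen \cite{LLW} use the same devices for the BFGS method.

\begin{theorem}\label{thm:example}
For each $\delta\in(0,1)$ there are a function $J\in C^2(\mathbb R^2)$ with $(1-\delta)I\preceq\nabla^2J\preceq(1+\delta)I$ and a starting point for which FR and DY with exact line searches generate the same infinite run, with
\[
0<\beta_k<1\quad(k\ge2),\qquad\alpha_k\to0,\qquad\|g_{k+1}\|/\|g_k\|\to1 .
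\]
This run satisfies \eqref{W1}--\eqref{W2} for all $\sigma>0$ and $\rho\le\frac{1-\delta}{2(1+\delta)}$, and it does not converge linearly.
\end{theorem}

\begin{proof}
\emph{The run.} Identify $\mathbb R^2$ with $\mathbb C$. For $0<\varepsilon\le\frac1{80}$, let $t_k=\varepsilon\log k$ and $\Delta_k=t_{k+1}-t_k\in(0,\varepsilon/k]$. Define
\[
g_1=1,\qquad g_{k+1}=\frac{t_{k+1}}{t_k+i}\,g_k,\qquad d_k=-(1+it_k)g_k,\qquad u_k=(1-i\Delta_k)g_k .
\]
Then $d_1=-g_1$ and $s_k=|g_k|^2$. Since $(t_k+i)(1+it_k)=i(1+t_k^2)$,
\[
\frac{g_{k+1}}{d_k}=\frac{it_{k+1}}{1+t_k^2},\qquad
\beta_{k+1}:=\frac{|g_{k+1}|^2}{|g_k|^2}=\frac{t_{k+1}^2}{1+t_k^2}.
\]
Thus $g_{k+1}\perp d_k$ and $\beta_{k+1}d_k=-it_{k+1}g_{k+1}$, which gives $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Also $d_k^Ty_k=|g_k|^2$, so the FR and DY coefficients agree. Finally,
\[
\operatorname{Im}\frac{u_k}{d_k}=\frac{t_k+\Delta_k}{1+t_k^2}=\frac{t_{k+1}}{1+t_k^2}=\operatorname{Im}\frac{u_{k+1}}{d_k},
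\]
so $u_{k+1}=u_k+\alpha_kd_k$ for a real number $\alpha_k$.

\emph{The objective.} We have $0<t_{k+1}^2-t_k^2\le2\varepsilon^2\log(k+1)/k\le\frac12$ and $t_k\to\infty$. Therefore $\beta_k\to1$, and
\[
1-\beta_{k+1}\ge\frac1{2(1+t_k^2)},\qquad
|g_k|-|g_{k+1}|\ge\frac{|g_k|}{4(1+t_k^2)} .
\]
The radii $r_k=|g_k|/(10(1+t_k^2))\le1$ decrease, and $|g_k-g_j|>2r_k$ for $j>k$. Hence the discs with centres $g_k$ and radii $r_k$ are disjoint. The ratios
\[
\omega_k=|u_k-g_k|/r_k=10\Delta_k(1+t_k^2)\le10\varepsilon(1+\log^2k)/k
\]
tend to $0$ and are at most $20\varepsilon\le\frac14$.

Fix a smooth function $\chi$, supported in $\{|z|<1\}$ and equal to $1$ on $\{|z|\le\frac12\}$. Set
\[
J(u)=\tfrac12|u|^2+\sum_{k\ge1}\chi\Bigl(\frac{u-g_k}{r_k}\Bigr)\,(g_k-u_k)^T(u-g_k).
\]
By scaling, the derivative of order $j\le2$ of the $k$th summand has norm at most $C\omega_kr_k^{2-j}\le C\omega_k$, where $C$ depends only on $\chi$. The supports are disjoint and $\omega_k\to0$, so the series converges uniformly together with its first two derivatives. Thus $J\in C^2$, and $\|\nabla^2J-I\|\le20C\varepsilon\le\delta$ for small $\varepsilon$. The $k$th cutoff equals $1$ near $u_k$, so $\nabla J(u_k)=u_k+(g_k-u_k)=g_k$.

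\emph{The line searches.} The strictly convex function $\alpha\mapsto J(u_k+\alpha d_k)$ has negative slope at $0$ and zero slope at $\alpha_k$. So $\alpha_k$ is positive, it is the exact step, and \eqref{W2} holds. The Hessian bounds give
\[
(1-\delta)\alpha_k|d_k|^2\le s_k\le(1+\delta)\alpha_k|d_k|^2,\qquad
J(u_k)-J(u_{k+1})\ge\tfrac{1-\delta}2\alpha_k^2|d_k|^2 .
\]
These imply \eqref{W1} for the stated $\rho$, and $\alpha_k\le1/((1-\delta)(1+t_k^2))\to0$. Since $\beta_k\to1$, we have $|g_k|^{1/k}\to1$. By \eqref{chain}, none of $\|g_k\|$, $e_k$ and $\|u_k-u^\star\|$ decays geometrically.
\end{proof}

\subsection{The gradient descent method}

A separate statement, \cite[Theorem~2]{RA}, claims a linear rate for gradient descent with step $1/(2\xi)$, assuming only that the gradient is $\xi$-Lipschitz. This is false. Take $J(u)=u^4/4$ on $[-1,1]$, continued by its tangent lines, so that $\xi=3$. From $u_1=1$, the iterates $u_{k+1}=u_k(1-u_k^2/6)$ tend to $0$ with $u_{k+1}/u_k\to1$.

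A linear rate does hold if $0\le2\lambda e_k\le\|g_k\|^2$ is also assumed. The proof of Theorem~\ref{thm:main} then applies with $\beta=0$: condition \eqref{W2} is unnecessary because $s_k=\|g_k\|^2$, and the step $1/(2\xi)$ satisfies \eqref{W1} with $\rho=\frac12$.

\section{Summary and conclusion}

For a smooth strongly convex objective, strong Wolfe steps bounded away from zero, and coefficients with $|\beta_k|\le\beta$, the quantity $e_k+\beta\sigma e_{k-1}$ contracts at every iteration. This proves the conjugate gradient theorem of \cite{RA}, with its printed rate corrected, for all four methods at once and with a better factor. On such objectives, strong Wolfe runs of PR and HS converge linearly even without the bounds on the steps and coefficients. For FR and DY the lower bound on the steps cannot be dropped.

\end{document}
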